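# Recursive CP Tensor Tracking Can Be Repelled by the Exact Decomposition: Counterexamples and Instability Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust adaptive CP decomposition (RACP) of Thanh, Abed-Meraim, Trung and Hafiane tracks the factors of a streaming tensor by alternating recursive least squares. We show that its stationarity guarantee cannot be improved to a general guarantee of local recovery. Consider any third-order model of rank at least two with full-column-rank factors, and an exponential window with any forgetting factor in (0,1). We construct identifiable streams, free of noise, outliers and missing entries, that switch between two nearly proportional slices. From suitable, arbitrarily accurate initializations, the factor error grows exponentially in the number of switches until the estimate is ill-conditioned. To first order, the tracker performs a power iteration that, from generic exact factorizations of one slice, aligns all estimated components with one spurious component. For alternating or independent fair switching, arbitrarily small uniform noise makes the error exceed a fixed constant infinitely often, almost surely and from every initialization. We also prove linear instability for Jacobi updates, and for certain rank-three models without forgetting. At orders four and above, by contrast, RACP with forgetting is linearly stable when the factors are nearly orthonormal and the weights are bounded away from zero and infinity.**

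***Index Terms*—CANDECOMP/PARAFAC (CP) decomposition, streaming tensor, recursive least squares, instability, lower bound.**

## I. INTRODUCTION

A stream of matrices with a common low-rank structure can be viewed as a third-order tensor that grows with time. A main reason to fit a CP model to it is identifiability: under mild conditions, the data determine the individual components, and not only their span [2]. A CP tracker should therefore retain these components once it has found them.

Thanh *et al.* [1] proposed RACP for streams with missing data and outliers. It cleans each incoming slice, estimates its weights, and updates the factors in turn by recursive least squares (RLS) with a forgetting factor $\lambda$. Their Theorem 1 asserts asymptotic stationarity for a fixed dictionary. They list the coverage of $\lambda<1$ among its advantages over earlier analyses.

For $\lambda<1$, however, the objective in that theorem is a discounted sum divided by $t$. Its gradient tends to zero along every bounded, well-conditioned sequence of dictionaries, so the theorem says little about accuracy. The natural improvement is local recovery: a tracker started near a fixed, identifiable model should stay near it when the noise is small. We show that this improvement is false for every third-order model of rank at least two with full-column-rank factors.

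### A. Related Work

Adaptive CP decomposition goes back to Nion and Sidiropoulos [3]. Mardani *et al.* [4] and Kasai [5] treated incomplete slices, with convergence analyses for $\lambda=1$. Lyu *et al.* [6], [7] proved stationarity, and later rates, for a majorization-minimization method with decreasing weights and Markovian data. Rambhatla *et al.* [8] proved recovery by a different method under sparsity and incoherence assumptions. Recently, Huang *et al.* [9] bounded the local error of a proximal CP tracker, assuming that its noiseless update is a contraction. None of these results decides whether alternating RLS is stable at the true factors.

Each ingredient of alternating RLS is stable in isolation. RLS with forgetting converges exponentially under persistent excitation [10]. Batch alternating least squares converges locally at nondegenerate solutions [11].

Combinations of adaptive recursions can nevertheless fail. The closest negative results that we know concern worst-case divergence of adaptive filters [12], diffusion RLS on networks [13], and data-dependent gains in Adam [14]. Tsakalis [15] derived bursting lower bounds for adaptive algorithms under small disturbances and insufficient excitation. These works do not treat CP tracking. In our streams, every least-squares subproblem is fully excited at every step.

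We use several classical tools: Chetaev functions, slow-fast decomposition and averaging [16], the Rayleigh quotient flow [17], and the ODE method [18].

### B. Main Contributions

First, we construct destabilizing noiseless streams for every third-order model of rank at least two with full-column-rank factors, and every $\lambda\in(0,1)$ (Theorem 1). The streams use two slices, in any order with infinitely many switches. Hence no incoherence or conditioning assumption on the two factor matrices can by itself give local recovery. To our knowledge, this is the first instability result for a recursive CP tracker at an identifiable exact decomposition.

Secondly, we determine the nonlinear trajectory to first order when the two slices are nearly proportional (Theorem 2). We also obtain an error lower bound that is independent of the noise level and holds for every initialization (Theorem 3).

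Finally, we examine three natural remedies at the level of the linearization (Theorem 4). Neither Jacobi updates nor $\lambda=1$ restores stability in general. Near-orthonormality does so for $\lambda<1$ and weights bounded away from zero and infinity, but only from order four onward.

### C. Paper Organization & Notations

Section II states the problem and Section III gives the construction. Section IV contains the main analysis. Section V gives an explicit example and the extensions, and Section VI concludes. One-step estimates are proved in the Appendix.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $\lVert X\rVert$, $X^{\#}$ | Frobenius norm, pseudo-inverse |
| $X(:,j)$, $e_j$ | $j$-th column, $j$-th coordinate vector |
| $P_X$, $P_X^\perp$ | orthogonal projectors onto the range of $X$ and its complement |
| $\chi(U)$ | reciprocal of the least singular value of $U$ after its columns are scaled to unit norm |
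| $c$, $C$ | positive constants that may change from line to line |

## II. PROBLEM STATEMENT

Let $A\in\mathbb R^{I_1\times r}$ and $B\in\mathbb R^{I_2\times r}$ be fixed. We observe all entries of

$$X_t=A\operatorname{diag}(u_t)B^\top+N_t, \tag{1}$$

where $u_t$ is a weight vector and $N_t$ is noise. This is the model of [1] with no outliers and no missing entries.

We study [1, Algorithm 1] with the untruncated window $L_t=t$, as in the theorem and experiments there, and without its optional steps. When no outlier is flagged, it reads

$$\begin{aligned}
D_t&=\operatorname*{argmin}_{D\text{ diagonal}}\lVert X_t-U_{t-1}DV_{t-1}^\top\rVert,\\
S_t&=\lambda S_{t-1}+D_tV_{t-1}^\top V_{t-1}D_t,\\
U_t&=U_{t-1}+(X_t-U_{t-1}D_tV_{t-1}^\top)V_{t-1}D_tS_t^{-1},\\
T_t&=\lambda T_{t-1}+D_tU_t^\top U_tD_t,\\
V_t&=V_{t-1}+(X_t-U_tD_tV_{t-1}^\top)^\top U_tD_tT_t^{-1},
\end{aligned}\tag{2}$$

with $S_0=T_0=\delta I$ and $\delta>0$. The simplified rule [1, Eq. (59)] gives the same recursion.

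No outlier is flagged when the least-squares residual $R$ is small. If the outlier subproblem with penalty $\rho$ is solved exactly, its optimality conditions show that $\max|R_{ij}|<1/\rho$ suffices. If it is solved by at most $k$ ADMM iterations with relaxation $\alpha$, as in [1], then $\max|R_{ij}|<1/(k\alpha\rho)$ suffices. In that case the $i$-th iteration returns the least-squares weights, a zero outlier, and the multiplier $-i\rho\alpha R$. We use (2) only in this regime.

For invertible diagonal $\Lambda,\Lambda'$, recursion (2) commutes with

$$(U,V,S,T)\mapsto(U\Lambda,\ V\Lambda',\ \Lambda^{-1}S\Lambda^{-1},\ \Lambda'^{-1}T\Lambda'^{-1}). \tag{3}$$

Accordingly, we measure error up to scaling and permutation:

$$\mathrm{err}_t=\min_\pi\max_j\max\big\{\sin\angle\big(U_t(:,j),A(:,\pi(j))\big),\ \sin\angle\big(V_t(:,j),B(:,\pi(j))\big)\big\}.$$

Angles are between lines, and a zero column has error one. The question is whether a small $\mathrm{err}_0$ and small noise keep $\mathrm{err}_t$ small.

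## III. PROPOSED CONSTRUCTION

### A. Two-Slice Streams

Fix $\xi>1$ and $H=\operatorname{diag}(h_1,\dots,h_r)$ with $h_1>\dots>h_r$. For small $\varepsilon>0$ and bits $s_t\in\{0,1\}$, set

$$Y(\zeta)=A(I+\varepsilon\zeta H)B^\top,\qquad \xi_t=\xi^{s_t},\qquad X_t=\xi_tY(s_t)+N_t. \tag{4}$$

Put $s_0=0$. A time $t$ with $s_t\ne s_{t-1}$ is a *switch*, and $n_t$ counts the switches up to time $t$.

The weights in (4) are positive, bounded, and bounded away from zero. If $A$ and $B$ have full column rank, then

$$Y(1)Y(0)^{\#}=A(I+\varepsilon H)A^{\#}.$$

Thus the two noiseless slices determine the factors by an eigendecomposition, as in [19]. With a rank-$r$ truncation, this method is continuous in the data. For fixed $\varepsilon$, its error therefore tends to zero with the noise bound.

### B. Mechanism

Let $\mu=1-\lambda$, $q_0=1/\mu$ and $\zeta_0=0$. Define

$$q_t=\lambda q_{t-1}+\xi_t^2,\qquad \theta_t=\frac{\xi_t^2}{q_t},\qquad d_t=s_t-\zeta_{t-1},\qquad \zeta_t=s_t-(1-\theta_t)^2d_t, \tag{5}$$

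and

$$g_t=\frac{\theta_td_t(\theta_t-\mu)}{2-\mu},\qquad \Gamma_t=\sum_{k=1}^t g_k. \tag{6}$$

These scalars depend only on $\lambda$, $\xi$ and the bits.

Informally, the tracker fits $Y(\zeta_t)$ at time $t$, and $\theta_t$ is its gain. The update of $U$ removes a fraction $\theta_t$ of the residual, and that of $V$ removes a further $\theta_t(1-\theta_t)$. The share taken by $U$ is therefore $1/(2-\theta_t)$.

The stronger slice has the larger gain. So $U$ takes a larger share of the move toward $Y(1)$ than of the move back. Each round trip restores the fitted matrix but displaces its factors, and $\varepsilon\Gamma_t$ measures the accumulated displacement.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

**(A1)** The matrices $A$ and $B$ have full column rank $r\ge2$.

**(A2)** The tracker is RACP as specified in Section II, with fixed parameters and $\lambda\in(0,1)$.

**(A3)** The stream is (4), and $n_t\to\infty$.

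Constants may depend on $A,B,H,\xi$, the tracker parameters, and the quantities fixed at the start of each statement. They do not depend on $\varepsilon$, $t$, the bits or the noise level.

### B. Main Results

**Theorem 1** (Repulsion)**.** *Assume (A1)–(A3) and $N_t=0$, and fix $M\ge2\chi(A)$. For every sufficiently small $\varepsilon>0$, there is an open set of initial factors, independent of the bits and with $(A,B)$ in its closure, on which*

$$\tau=\min\{t:\chi(U_t)>M\}$$

*is finite. For $t<\tau$,*

$$\mathrm{err}_t\ge c\,e^{c\varepsilon n_t}\,\mathrm{err}_0>0,\qquad \lVert X_{t+1}-U_tD_{t+1}V_t^\top\rVert\le C\varepsilon .$$

**Theorem 2** (Power iteration)**.** *Assume (A1)–(A3) and $N_t=0$. Fix an invertible $Q$ and a number $G>0$, and start from $U_0=AQ$, $V_0=BQ^{-\top}$. For sufficiently small $\varepsilon$ and all $t$ with $\varepsilon\Gamma_t\le G$, the columns of $U_t$ and $V_t$ are within angle $C\varepsilon$ of the corresponding columns of*

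$$Ae^{\varepsilon\Gamma_tH}Q\qquad\text{and}\qquad Be^{-\varepsilon\Gamma_tH}Q^{-\top}. \tag{7}$$

*Suppose also that the first row of $Q$ and the last row of $Q^{-\top}$ have no zero entry. Then, for each $\vartheta>0$ and all sufficiently small $\varepsilon$, there is a time at which every column of $U_t$ is within angle $\vartheta$ of $A(:,1)$ and every column of $V_t$ is within angle $\vartheta$ of $B(:,r)$.*

The last condition holds for almost every $Q$, including matrices arbitrarily close to $I$. The common direction $A(:,1)B(:,r)^\top$ is not a component of the model.

**Theorem 3** (Error floor)**.** *Assume (A1), (A2) and model (4). Let the bits alternate or be independent fair bits. Let the noise entries be i.i.d. uniform on $[-\sigma,\sigma]$, independently of the bits. There are $e_*,\varepsilon_0,\sigma_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$, all $\sigma\in(0,\sigma_0]$ and every initialization,*

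$$\limsup_{t\to\infty}\mathrm{err}_t\ge e_*\qquad\text{almost surely}.$$

The proofs use one proposition and three lemmas. We first introduce their variables.

Let $\mathcal R$ be the orthogonal projector onto the complement of $\{U\Delta V^\top:\Delta\text{ diagonal}\}$. For a small constant $\eta_1$, define

$$\mathcal G=\{(U,V):\ \chi(U)\le M,\ \lVert\mathcal R(AB^\top)\rVert\le\eta_1\}.$$

On $\mathcal G$, the fit $AB^\top-\mathcal R(AB^\top)$ has rank $r$. Using (3), we always *normalize* the state so that $U$ has unit columns and this fit equals $UV^\top$. Columns of $U$ are rescaled by positive numbers only.

For a normalized state and its accompanying scalars $q,\zeta$, put

$$\begin{gathered}
K=A^{\#}U,\qquad Z=\mathcal RY(\zeta),\qquad z=\lVert Z\rVert,\qquad F=\mathcal R(AHB^\top),\\
m=\lVert S-qV^\top V\rVert+\lVert T-qU^\top U\rVert,\qquad \eta=\varepsilon+z+m.
\end{gathered}$$

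For $k\ne0$, let $\bar h(k)=k^\top Hk/\lVert k\rVert^2$ and $f(k)=Hk-\bar h(k)k$. We apply $f$ to matrices columnwise. With $k_j=K(:,j)$, define

$$\phi=\sum_j\bar h(k_j)-\operatorname{tr}H,\qquad \nu^2=\sum_j\frac{\lVert f(k_j)\rVert^2}{\lVert k_j\rVert^2}.$$

Both are invariant under column scaling and vanish at the true factors. Also $\nabla_{k_j}\phi=2f(k_j)/\lVert k_j\rVert^2$. Finally, set $\theta_*=\mu/\xi^2$ and $\bar\lambda=(1+\lambda)/2$.

**Proposition 1** (One-step estimates)**.** *Let $\eta_1$, $\eta_0$ and $\varepsilon$ be sufficiently small, and let the state at time $t-1$ lie in $\mathcal G$. Unmarked state variables refer to time $t-1$, a superscript $+$ refers to time $t$, and $\theta=\theta_t$, $d=d_t$.*

*(a) We have $|\phi|\le C\nu^2$, $\ \nu\le C\,\mathrm{err}$, $\ \lVert F\rVert\le C(\nu+z)$ and $\lVert U-AK\rVert\le Cz$.*

*(b) If $\lVert X_t-\xi_tAB^\top\rVert\le\eta_1$, then no outlier is flagged, and*

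$$\lVert U^+-U\rVert+\lVert V^+-V\rVert\le C\lVert\mathcal RX_t\rVert,$$

$$m^+\le\bar\lambda m+C\big(\lVert X_t-\xi_tAB^\top\rVert+\lVert\mathcal RX_t\rVert\big).$$

*(c) If $N_t=0$ and $\eta\le\eta_0$, then*

$$z^+\le(1-\theta_*/2)z+C\eta\varepsilon|d|\nu.$$

*(d) Under the conditions of (c), up to a scaling of its columns,*

$$K^+=K+\varepsilon\theta d\,f(K)+O(z+\eta\varepsilon|d|\nu).$$

*The constants are uniform over models in a neighborhood of $(A,B)$.*

The proof is in the Appendix.

**Lemma 1** (One-sided drift)**.** *We have $\theta_t\in[\theta_*,1]$, $\zeta_t\in[0,1]$, $0\le g_t\le|d_t|$, and*

$$\theta_td_t=g_t+\frac{\zeta_t-\zeta_{t-1}}{2-\mu}. \tag{8}$$

*At each switch, $|d_t|\ge\theta_*$ and $g_t\ge\beta$, where $\beta\in(0,1]$ is a constant. Moreover,*

$$\beta n_t\le\Gamma_t\le\sum_{k\le t}|d_k|\le Cn_t.$$

*Proof.* By induction, $q_t\in[1/\mu,\xi^2/\mu]$ and $\zeta_t\in[0,1]$. If $s_t=1$, then $\theta_t\ge\mu$ and $d_t\ge0$. If $s_t=0$, both inequalities are reversed. This gives the first bounds. Identity (8) follows from $\zeta_t-\zeta_{t-1}=\theta_t(2-\theta_t)d_t$.

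At a switch to $1$, we have $q_t\le\xi^2/\mu-\lambda(\xi^2-1)$. At a switch to $0$, we have $q_t\ge1/\mu+\lambda(\xi^2-1)$. In both cases $|\theta_t-\mu|\ge c$, and

$$|d_t|=1-|s_{t-1}-\zeta_{t-1}|\ge1-(1-\theta_*)^2\ge\theta_*.$$

Finally, $d_t=0$ before the first switch. Between switches, $|d_t|\le(1-\theta_*)^2|d_{t-1}|$, so each run contributes at most $C$ to $\sum|d_k|$. ∎

**Lemma 2** (An increasing function)**.** *There are constants $C_1,C_2>0$ such that*

$$\Psi=\phi-\varepsilon\nu^2J-C_1\nu z-C_2z^2,\qquad J=\frac{2\zeta}{2-\mu}+\beta|s-\zeta|,$$

*satisfies $\Psi\le C\nu^2$ on $\mathcal G$. For small enough $\eta_0$, under the conditions of Proposition 1(c),*

$$\Psi^+-\Psi\ge c\,\varepsilon|d|\nu^2+z^2. \tag{9}$$

*In particular, a positive $\Psi$ is multiplied by at least $1+c\varepsilon$ at each switch.*

*Proof.* The upper bound follows from $J\ge0$ and Proposition 1(a).

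Write $y=\varepsilon|d|\nu^2$. The function $\phi$ has gradient $O(\nu)$ and bounded Hessian, and $\nu$ is Lipschitz in $K$. Proposition 1(d) therefore gives

$$\phi^+-\phi=2\varepsilon\theta d\nu^2+O(\nu z+z^2+\eta y),\qquad |\nu^+-\nu|\le C(z+\varepsilon|d|\nu). \tag{10}$$

By (8),

$$2\theta d-(J^+-J)=2g_t+\beta\big(|s_{t-1}-\zeta_{t-1}|-|s_t-\zeta_t|\big).$$

At a switch this is at least $2\beta-\beta$. Otherwise it is at least $\beta(1-(1-\theta)^2)|d|$. In both cases it is at least $\beta\theta_*|d|$. Since $J\le3$, (10) yields a constant $C_0$ with

$$(\phi-\varepsilon\nu^2J)^+-(\phi-\varepsilon\nu^2J)\ge(\beta\theta_*-C\eta)y-C_0(\nu z+z^2).$$

Put $a=\theta_*/4$. For small $\eta_0$, Proposition 1(c) and (10) also give

$$\nu^+z^+-\nu z\le-a\nu z+C_3z^2+C\eta y,\qquad (z^+)^2-z^2\le-az^2+C\eta y.$$

Choose $C_1=C_0/a$ and $C_2=(C_0+C_1C_3+1)/a$. Combining the three inequalities gives

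$$\Psi^+-\Psi\ge(\beta\theta_*-C\eta)y+z^2.$$

Reducing $\eta_0$ proves (9). The last claim uses $|d|\ge\theta_*$ at a switch and $\Psi\le C\nu^2$. ∎

**Lemma 3** (Confinement)**.** *Fix $\bar C$ and let $N_t=0$. Suppose that $\chi(U_0)\le M$, $m_0\le\bar C$, $\nu_0\le\bar Cx$ and $z_0\le\bar C\varepsilon x$ for some $x\in(0,1]$. There is a constant $t_0$ such that, for small $\varepsilon$ and all $t<\tau$:*

- *the state lies in $\mathcal G$, with $z_t\le C\varepsilon$ and $\eta_t\le C(\varepsilon+\bar\lambda^t)$;*
- *if $t\le t_0$, then $z_t+\lVert K_t-K_0\rVert\le C\varepsilon x$;*
- *if $t\ge t_0$, then $\eta_t\le\eta_0$.*

*The constants and the threshold on $\varepsilon$ do not depend on $x$.*

*Proof.* Choose $t_0$ with $\bar\lambda^{t_0}\bar C\le\eta_0/2$. Since $\mathcal RX_t=\xi_t(Z+\varepsilon dF)$, Proposition 1(a) gives

$$\lVert\mathcal RX_t\rVert\le C(z+\varepsilon|d|\nu). \tag{11}$$

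The projector $\mathcal R$ is Lipschitz in the factors. Hence Proposition 1(b) gives

$$z^++\lVert K^+-K\rVert\le C(z+\varepsilon\nu).$$

Iterating at most $t_0$ times proves the second claim.

From $t_0$ onward, use induction. As long as $\eta\le\eta_0$, Proposition 1(c) gives $z^+\le(1-\theta_*/2)z+C\varepsilon$, so $z_t\le C\varepsilon$. Proposition 1(b) then gives $m_t\le\bar\lambda^t\bar C+C\varepsilon$. For small $\varepsilon$, these bounds imply $\eta_t\le\eta_0$ and $\lVert\mathcal R(AB^\top)\rVert\le C\varepsilon\le\eta_1$. This closes the induction. ∎

*Proof of Theorem 1.* Let $Q_x=I+xe_1e_2^\top$. At the pair $(AQ_x,BQ_x^{-\top})$, the product of the factors is $AB^\top$, and

$$\phi=\frac{(h_1-h_2)x^2}{1+x^2},\qquad \nu\le Cx. \tag{12}$$

Take the union, over $0<x<x_0$ with $x_0$ small, of the open balls of radius $\varepsilon x$ around these pairs. On such a ball, $\phi_0\ge cx^2$ and $\mathrm{err}_0\le Cx$, and Lemma 3 applies. In what follows, $t<\tau$.

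For $t\le t_0$, we have $\nu_t\le Cx$, $z_t\le C\varepsilon x$ and $\phi_t=\phi_0+O(\varepsilon x^2)$. Thus $\Psi_t\ge cx^2$. For later times, Lemma 2 gives $\Psi_t\ge cx^2(1+c\varepsilon)^{n_t-t_0}$.

Since $\Psi_t\le C\nu_t^2\le C\,\mathrm{err}_t^2$, the error bound follows. As $\mathrm{err}_t\le1$ and $n_t\to\infty$, the time $\tau$ is finite. The residual bound follows from (11). ∎

*Proof of Theorem 2.* Choose $M=2\max_{0\le a\le G}\chi(Ae^{aH}Q)$ and apply Lemma 3 with $x=1$. Consider times $t<\tau$ with $\varepsilon\Gamma_t\le G$.

Lemma 1 gives $\sum_{k\le t}|d_k|\le C/\varepsilon$. With $\eta_k\le C(\varepsilon+\bar\lambda^k)$, and by summing Proposition 1(c), we obtain

$$\sum_{k=1}^t\eta_{k-1}\varepsilon|d_k|\le C\varepsilon,\qquad \sum_{k=0}^tz_k\le C\varepsilon. \tag{13}$$

Put $a_t=\varepsilon\sum_{k\le t}\theta_kd_k$. By (8), $a_t=\varepsilon\Gamma_t+O(\varepsilon)$, so $a_t$ is bounded.

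The directions of $k+af(k)$ and $e^{aH}k$ differ by $O(a^2)$. By Proposition 1(d), each column direction of $e^{-a_tH}K_t$ therefore changes by $O(z_{t-1}+\eta_{t-1}\varepsilon|d_t|)$ at a step $t>t_0$. The first $t_0$ steps contribute $O(\varepsilon)$. By (13), the total change is $O(\varepsilon)$.

Next, $U_t=AK_t+O(\varepsilon)$ and $U_tV_t^\top=AB^\top+O(\varepsilon)$, so $V_t=BK_t^{-\top}+O(\varepsilon)$. This proves (7) before $\tau$.

If $\varepsilon\Gamma_\tau\le G$, then (7) at time $\tau-1$ and Proposition 1(b) would give $\chi(U_\tau)\le M/2+O(\varepsilon)$, a contradiction. So (7) holds on the whole stated range.

Under the row conditions, the column directions of $e^{aH}Q$ and $e^{-aH}Q^{-\top}$ tend to $e_1$ and $e_r$ as $a\to\infty$. Choose $G$ large. Since $\Gamma_t\to\infty$ with increments at most one, some $t$ has $\varepsilon\Gamma_t\in[G-\varepsilon,G]$. ∎

*Proof of Theorem 3.* Take $M=2\chi(A)$. If $e_*$ is small, then $\mathrm{err}\le e_*$ implies membership in $\mathcal G$ and $z\le C(e_*+\varepsilon)$. While $\mathrm{err}\le e_*$, Proposition 1(b) gives

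$$m^+\le\bar\lambda m+C(e_*+\varepsilon_0+\sigma_0).$$

So $m$ eventually enters, and then stays in, an interval $[0,m_*]$ with $m_*=C'(e_*+\varepsilon_0+\sigma_0)$.

Let $\mathcal C$ be the compact set of normalized states and scalars $(q,\zeta,s)$ with $\mathrm{err}\le e_*$ and $m\le m_*$. Choose $e_*,\varepsilon_0,\sigma_0$ so small that $\eta\le\eta_0/2$ on $\mathcal C$.

We claim that, from each point of $\mathcal C$, alternating bits and some finite noise sequence with entries in $(-\sigma,\sigma)$ produce $\mathrm{err}>e_*$.

First apply zero noise. If the error never exceeds $e_*$, then $\Psi$ is bounded, and (9) gives $\sum_t(\nu_t^2+z_t^2)<\infty$. Since $K_t$ is well-conditioned and $\nu_t\to0$, its column directions approach distinct coordinate axes. Together with $z_t\to0$, this gives $\mathrm{err}_t\to0$.

In that case, consider the nearby model $A'=AQ_x^{-1}$, $B'=BQ_x^\top$, and mark its variables by primes. Since $A'B'^\top=AB^\top$, the set $\mathcal G$, the normalization and $m$ are unchanged. Its slices differ from the original ones by $O(\varepsilon x)$. For small $x$, admissible noise can produce them, and $\eta'\le\eta_0$ on $\mathcal C$.

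At the original factors $(A,B)=(A'Q_x,B'Q_x^{-\top})$, equation (12) and $z'\le C\varepsilon x$ give $\Psi'\ge cx^2$. By continuity, $\Psi'>0$ after sufficiently many zero-noise steps. From then on, supply the slices of the primed model. If the state stayed in $\mathcal C$, Lemma 2 would make the bounded function $\Psi'$ grow geometrically. This proves the claim.

By continuity, each such finite noise sequence still works after small changes to itself and to the starting point. A finite subcover of $\mathcal C$ gives an integer $n$ and $p>0$, depending on $\varepsilon$ and $\sigma$, such that from any point of $\mathcal C$ the conditional probability of reaching $\mathrm{err}>e_*$ within $n$ steps is at least $p$.

Staying in $\mathcal C$ forever from a given time thus has probability zero. A trajectory with $\mathrm{err}_t\le e_*$ for all large $t$ would eventually stay in $\mathcal C$, so the theorem follows. ∎

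### C. Discussion

These results do not contradict the literal gradient statement of [1, Theorem 1]. They show that it cannot be strengthened to local convergence to the true factors, or to an almost-sure error bound that vanishes with the noise. Since zero drift is a special case, any general tracking bound that implies either property also fails.

A recovery theorem for third-order RACP with $\lambda<1$ must therefore restrict the weights. Boundedness, positivity, identifiability and independence over time do not suffice, even together.

Our streams have strongly correlated weight coordinates. We make no claim about the standard normal weights in the experiments of [1], or about truncated windows and regularized variants. Theorem 3 does not bound how often large errors occur.

## V. EXAMPLE AND EXTENSIONS

On noiseless data, the true factors stay fixed and all residuals vanish. The first variation of the factors therefore obeys a linear recursion that does not involve the variations of $S_t$ and $T_t$. We take it modulo column scalings, and write $\Phi(t,t')$ for its transition matrix.

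We call the model *linearly unstable* on a stream if $\Phi(t,t')$ is unbounded in $t$ for some $t'$. We call it *linearly stable* if $\lVert\Phi(t,t')\rVert\le Ce^{-c(t-t')}$ for all $t\ge t'$.

We use the following standard fact. If $M_k\to M_\infty$ and $M_\infty$ has spectral radius greater than one, then $M_k\cdots M_j$ grows exponentially in $k$ for all large $j$. To see this, split the space according to eigenvalues of modulus greater than one and at most one. In adapted norms, every matrix near $M_\infty$ preserves and expands the cone in which the first component dominates.

### A. An Explicit Example

Let $r=2$, let $A$ and $B$ have orthonormal columns, and take $\lambda=1/2$ as in the synthetic experiments of [1]. Let the weights alternate between $(1,1)$ and $(3,2)$.

Variations $xAe_1e_2^\top$ of $U$ and $ye_1e_2^\top B^\top$ of $V^\top$ leave $D_t$ unchanged to first order. They form an invariant subspace, on which

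$$x^+=x-\frac{u_{t,2}(u_{t,2}x+u_{t,1}y)}{S_t(2,2)},\qquad y^+=y-\frac{u_{t,1}(u_{t,2}x^++u_{t,1}y)}{T_t(1,1)}.$$

The two denominators tend to $(4,22/3)$ on the first slice and $(6,38/3)$ on the second. The limiting period matrix is

$$\begin{pmatrix}1/3&-1\\-3/19&29/38\end{pmatrix}\begin{pmatrix}3/4&-1/4\\-9/88&79/88\end{pmatrix}.$$

It has trace $3601/3344$ and determinant $1/16$. Its characteristic polynomial equals $-3/209$ at $1$, so it has an eigenvalue greater than one, approximately $1.0153$. The linearized error grows by a factor of about $2000$ every $1000$ slices.

### B. Other Update Orders, No Forgetting, and Higher Orders

The *Jacobi* variant replaces $U_t$ by $U_{t-1}$ in the last two lines of (2). It appears in [1, footnote 3] and is the update order described in [5].

**Theorem 4.** *The following statements concern noiseless, fully observed streams.*

*(a) Under (A1), for every $\lambda\in(0,1)$, the Jacobi variant is linearly unstable on some periodic identifiable stream, in which zero slices are allowed.*

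*(b) Let $\lambda=1$ and $r=3$. Let $B$ have orthonormal columns. Let $A$ have unit columns, the third orthogonal to the others and the first two with any inner product $\gamma\in(0,1)$. For small $\varepsilon>0$, both update orders are linearly unstable on the weights*

$$u_t=(1,1,1)+\varepsilon\cos(\log t)\,(\gamma^2/6,\ 1,\ 0).$$

*(c) Let the streaming tensor have order at least four. Fix $\lambda\in(0,1)$ and $0<a\le b$. If all factors are sufficiently close to matrices with orthonormal columns, RACP is linearly stable on every stream with $a\le|u_{t,j}|\le b$. At each such order, there are also linearly unstable rank-two models with full-column-rank factors, weights in $[1,3]$ and $\lambda=1/2$.*

*Proof.* (a) Alternate the slices $AB^\top$ and $A\Lambda B^\top$, where $\Lambda=\operatorname{diag}(r,r-1,\dots,1)$, and insert $L-1$ zero slices after each. A zero slice leaves the factors unchanged and multiplies $S$ and $T$ by $\lambda$. In the periodic limit, a nonzero slice with weights $D$ therefore has

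$$S_t=DB^\top BD+O(\lambda^L),\qquad T_t=DA^\top AD+O(\lambda^L).$$

Variations $AE$ of $U$ and $E'B^\top$ of $V^\top$ form an invariant subspace. Their residual is $-A(ED+DE'+\Delta)B^\top$ for a diagonal $\Delta$. Modulo diagonal matrices, the update tends as $L\to\infty$ to

$$E^+=-DE'D^{-1},\qquad E'^+=-D^{-1}ED.$$

One period then maps $E$ to $\Lambda E\Lambda^{-1}$, which multiplies $E_{1r}$ by $r$. Hence the period matrix has spectral radius greater than one for large $L$.

(b) Consider variations $Axe_3^\top$ of $U$ and $ye_3^\top B^\top$ of $V^\top$, with $x,y\in\operatorname{span}(e_1,e_2)$. They leave $D_t$ unchanged to first order and form an invariant subspace. In this part, let $\omega=\log t$, let dots denote derivatives in $\omega$, and put

$$W=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad H=\operatorname{diag}(\gamma^2/6,1),\qquad D=I+\varepsilon\cos\omega\,H.$$

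We have $S_t(3,3)=t+\delta$. The leading $2\times2$ block of $T_t/t$ approaches the periodic solution $\bar T$ of $\dot{\bar T}=DWD-\bar T$. For either update order, step $t$ is thus, up to $o(1/t)$, an Euler step of length $1/t$ for

$$\dot x=-e,\qquad \dot y=-\bar T^{-1}DWe,\qquad e=x+Dy. \tag{14}$$

The transition matrices over $2\pi k\le\log t<2\pi(k+1)$ converge to the period matrix of (14). It suffices to find an eigenvalue of that matrix greater than one.

Set

$$p=\frac{\cos\omega-\sin\omega}{2},\qquad \bar D=I+\varepsilon\frac{\cos\omega+\sin\omega}{2}H,\qquad H^*=W^{-1}HW.$$

Then $\dot{\bar D}=D-\bar D=\varepsilon pH$ and $\bar T=\bar DW\bar D+O(\varepsilon^2)$. Use the coordinates

$$\varepsilon w=x+\bar Dy,\qquad v=\tfrac12\bar D^{-1/2}(\bar Dy-x).$$

With remainders linear in $(v,w)$, substitution gives $e=\varepsilon(w+pHv)+O(\varepsilon^2)$ and

$$\dot w=-2w-pHv+O(\varepsilon),\qquad \dot v=\frac{\varepsilon^2p}{2}\Big(\frac{Hw}{2}-H^*(w+pHv)\Big)+O(\varepsilon^3).$$

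Let $\psi$ be the periodic solution of $\dot\psi=-2\psi+p$, and put $\hat w=w+\psi Hv$. Then $\dot{\hat w}=-2\hat w+O(\varepsilon)$. The averages of $p^2$ and $p\psi$ are $1/4$ and $1/10$. In the coordinates $(v,\hat w)$, the period matrix is therefore

$$\mathsf M=\begin{pmatrix}I+2\pi\varepsilon^2\mathsf L+O(\varepsilon^3)&O(\varepsilon^2)\\ O(\varepsilon)&\exp(-4\pi)I+O(\varepsilon)\end{pmatrix},\qquad \mathsf L=-\frac{(H+3H^*)H}{40}.$$

With $h=\gamma^2/6$,

$$(1-\gamma^2)\det(H+3H^*)=16h-\gamma^2(1+3h)(3+h)<0.$$

Thus $\det\mathsf L<0$, and $\mathsf L$ has a simple positive eigenvalue. For bounded $\ell$, a Schur complement gives

$$\det\big(\mathsf M-(1+2\pi\varepsilon^2\ell)I\big)=(2\pi\varepsilon^2)^2\big(1-\exp(-4\pi)\big)^2\big[\det(\mathsf L-\ell I)+O(\varepsilon)\big].$$

For small $\varepsilon$, this changes sign near that positive eigenvalue. So $\mathsf M$ has an eigenvalue greater than one.

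(c) Each slice now has at least three modes. Start with orthonormal factors, and represent each column variation by a vector orthogonal to that column. The resulting variation of the slice is orthogonal to every true component, so the weights do not vary to first order. All RLS matrices are diagonal, with $j$-th entry $q_{t,j}\le\delta+b^2/(1-\lambda)$.

To update column $j$ in mode $n$, RACP contracts the residual with the $j$-th columns of all other modes. Consider the contribution of a variation of column $j'$ in mode $n'$.

- If $j'\ne j$, it vanishes by orthogonality in a mode outside $\{n,n'\}$. Such a mode exists because there are at least three.
- If $j'=j$ and $n'\ne n$, it vanishes because the variation is orthogonal to its column.

Each column variation is therefore multiplied by $1-u_{t,j}^2/q_{t,j}\in[0,1-c]$. The step matrices depend continuously on the true factors, uniformly over time and admissible weights, because the RLS matrices and their inverses are uniformly bounded. The contraction persists for nearby factors.

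For the last claim, extend the example of Section V-A by factors with two identical unit columns. Its subspace of variations remains invariant and has the same period matrix, since the updates in the added modes vanish. The RLS matrices remain invertible. The full limiting period matrix is continuous in the factors, so its spectral radius still exceeds one after the added factors are perturbed to full column rank. ∎

## VI. CONCLUSIONS

For every third-order CP model of rank at least two with full-column-rank factors, and every exponential forgetting factor in $(0,1)$, two exact slices suffice to drive RACP away from the true decomposition. The cause is the unequal division of each correction between the two factors, which accumulates into a power iteration. Jacobi updates and the removal of forgetting also admit linearly unstable streams.

A recovery guarantee at this order needs further conditions on the weights or a different update. Finding the exact conditions on the weights remains open.

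## APPENDIX: PROOF OF PROPOSITION 1

On $\mathcal G$, we have $V^\top=U^{\#}(AB^\top-\mathcal R(AB^\top))$ and $P_A^\perp UV^\top=O(\eta_1)$. For small $\eta_1$, the singular values of $U$, $V$ and $K$ therefore lie in $[c,C]$. The least-squares coefficients, $\mathcal R$ and the normalization are smooth in the factors near this set, with bounded derivatives. These bounds are locally uniform in $(A,B)$.

*Part (a).* Write $Y(\zeta)=UD_\zeta V^\top+Z$, where $D_\zeta=I+O(\varepsilon)$ is diagonal. Applying projectors to this identity gives

$$\lVert P_U^\perp A\rVert+\lVert P_V^\perp B\rVert+\lVert U-AK\rVert\le Cz. \tag{15}$$

Consequently,

$$P_U^\perp ZP_V^\perp=P_U^\perp Y(\zeta)P_V^\perp=O(z^2),\qquad F=P_UFP_V+O(z). \tag{16}$$

Let $H_\zeta=H(I+\varepsilon\zeta H)^{-1}$. Then

$$AHB^\top=AH_\zeta A^{\#}Y(\zeta)=AH_\zeta KD_\zeta V^\top+O(z).$$

The function $h\mapsto h/(1+\varepsilon\zeta h)$ has derivative $1+O(\varepsilon)$ on $[h_r,h_1]$. Comparing its values at $h_i$ and $\bar h(k)$ shows that $H_\zeta k$ is a multiple of $k$ plus $f(k)+O(\varepsilon\lVert f(k)\rVert)$. Applying $\mathcal R$ and using (15), we obtain

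$$F=Af(K)V^\top+U\Delta V^\top+O(z+\varepsilon\nu), \tag{17}$$

where $\Delta=O(\nu)$ is diagonal. This proves the bound on $F$.

For a column $k$ of $K$, scaled to unit norm, let $h_i$ be an eigenvalue nearest to $\bar h(k)$. Since

$$\lVert f(k)\rVert^2=\sum_l(h_l-\bar h(k))^2k_l^2$$

and the $h_l$ are distinct, we have $\sum_{l\ne i}k_l^2\le C\nu^2$. Hence $|\bar h(k)-h_i|\le C\nu^2$.

If $\nu$ is below a small constant, different columns have different indices $i$, because $K$ is well-conditioned. Summing gives $|\phi|\le C\nu^2$. For larger $\nu$, this bound follows from the boundedness of $\phi$. Finally, $\nu\le C\,\mathrm{err}$ because $\nu$ is Lipschitz and vanishes at the true factors.

*Part (b).* The residual is $O(\eta_1)$, so (2) applies, and

$$D_t=\xi_tI+O(\lVert X_t-\xi_tAB^\top\rVert).$$

Since $S^+\succeq D_tV^\top VD_t\succeq cI$, the change in $U$ is $O(\lVert\mathcal RX_t\rVert)$. The same argument then applies to $T^+$ and $V$. Renormalization uses scalings $I+O(\lVert\mathcal RX_t\rVert)$. Subtracting the recursion for $q_t$ from those for $S$ and $T$ gives

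$$m^+\le(\lambda+C\lVert\mathcal RX_t\rVert)m+C\big(\lVert X_t-\xi_tAB^\top\rVert+\lVert\mathcal RX_t\rVert\big).$$

For small $\eta_1$, the first coefficient is at most $\bar\lambda$.

*Part (c).* Put $R=\mathcal RY(s_t)=Z+\varepsilon dF$. By (a), $\lVert R\rVert\le C(z+\varepsilon|d|\nu)\le C\eta$. Before renormalization,

$$D_t=\xi_t(I+O(\varepsilon)),\qquad S^+=q_tV^\top V+O(\eta),\qquad T^+=q_tU^\top U+O(\eta).$$

Substitution in (2) yields

$$U^+-U=\theta RV(V^\top V)^{-1}+O(\eta\lVert R\rVert). \tag{18}$$

The residual after this update is $\xi_tR(I-\theta P_V)+O(\eta\lVert R\rVert)$. The update of $V$ multiplies it on the left by $I-\theta P_U+O(\eta)$.

Define $\mathcal TX=(I-\theta P_U)X(I-\theta P_V)$. The projector $\mathcal R^+$ annihilates $U^+D_t(V^+)^\top$, and $\mathcal R^+=\mathcal R+O(\lVert R\rVert)$. Therefore

$$\mathcal R^+Y(s_t)=\mathcal R\mathcal TR+O(\eta\lVert R\rVert),\qquad F^+=F+O(\lVert R\rVert).$$

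The operator $\mathcal T$ multiplies the four orthogonal blocks defined by $P_U$ and $P_V$ by $(1-\theta)^2$, $1-\theta$, $1-\theta$ and $1$. Thus (16) gives

$$\lVert\mathcal TZ\rVert\le(1-\theta)z+Cz^2,\qquad \mathcal TF=(1-\theta)^2F+O(z).$$

By (5), $Z^+=\mathcal R^+Y(s_t)-\varepsilon(1-\theta)^2dF^+$. The terms in $F$ cancel, leaving

$$Z^+=\mathcal R\mathcal TZ+O(\varepsilon z+\eta\lVert R\rVert).$$

Hence $z^+\le(1-\theta+C\eta)z+C\eta\varepsilon|d|\nu$, which proves (c) for small $\eta_0$.

*Part (d).* Multiply (18) by $A^{\#}$ and insert (17). This gives

$$K^+=K(I+\varepsilon\theta d\Delta)+\varepsilon\theta d\,f(K)+O(z+\eta\varepsilon|d|\nu).$$

Rescaling the columns by $(I+\varepsilon\theta d\Delta)^{-1}$ adds an error $O(\varepsilon^2d^2\nu^2)$, which the remainder absorbs. ∎
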